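# A Short Convergence Proof for CFR with Instant Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Instant counterfactual regret minimization (ICFR) is a variant of CFR in which each information set passes the value of its newly updated strategy to its parent. Li, Hu, Qi and Song (2019) state that $T$ iterations yield an $|\mathcal I|(L\sqrt{|A|/T}-K)$-Nash equilibrium. This statement is false as printed: it fails in a $2\times2$ game. We prove a corrected version from two short lemmas. With simultaneous updates, the average strategy has exploitability at most $|\mathcal I|L\sqrt{|A|/T}$, and it is a Nash equilibrium up to twice that error. With alternating updates, it is an $|\mathcal I|L\sqrt{|A|/T}$-Nash equilibrium once $T$ passes an explicit threshold. The constant in the underlying regret bound is optimal against arbitrary opponents.

## 1. Introduction

Large zero-sum games with imperfect information are commonly solved by minimizing regret separately at every information set. This is the method of counterfactual regret minimization (CFR; Zinkevich et al., 2007). Its successor CFR+ (Tammelin, 2014) uses regret matching+ as the local rule and lets the players update in turn. Li et al. (2019) modify the backward pass: an information set first updates its strategy and only then computes the value that its parent sees. Their main result, Theorem 3 of their paper, asserts that this algorithm, ICFR, produces an

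$$|\mathcal I|\big(L\sqrt{|A|/T}-K\big)\text{-Nash equilibrium}. \tag{$*$}$$

Here $L$ bounds the instant regrets, and $K\ge0$ is the least improvement made by a local update.

The only argument for $(*)$ that we know is the original one. It unrolls a recursion over subtrees and imports the theorem of Burch et al. (2019) that a regret matching+ step never lowers the current value. That improvement is now better understood. Anagnostides et al. (2025) quantify it and show that the Euclidean norm of the regret vector is monotone. Dewasurendra & Jayawardhana (2026) and Li & Huang (2026a) relate it to the growth of the regret vector. Li & Huang (2026b) bound summed improvements by regret norms for a scale-invariant variant, and Nguyen et al. (2026) use both quantities to analyze alternation in matrix games.

In this paper, we analyze ICFR with one local inequality and one exact identity. The inequality compares each improvement with the growth of the regret norm, so that improvements telescope. The identity, applied twice, replaces the recursion over subtrees. No outside theorem is needed.

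We cannot prove $(*)$ at its printed strength, because it is false (Proposition 1). We prove its bound, with $K$ removed, in two senses:

- With simultaneous updates, it bounds the exploitability as defined by Li et al., for every $T$. The resulting Nash error is twice as large (Theorem 2).
- With alternating updates, which Li et al. use in all their experiments, it bounds the Nash error itself for all sufficiently large $T$ (Theorem 3).

## 2. Background and Notation

### 2.1. Extensive-Form Games

We consider a finite zero-sum game with perfect recall and players $i\in\{0,1\}$. Player $i$ has payoff $u_i$ and information sets $\mathcal I_i$, and $\mathcal I=\mathcal I_0\cup\mathcal I_1$ is nonempty. The actions at $I$ form the set $A(I)$, and $|A|=\max_I|A(I)|$. We write $U$ for the difference between the largest and smallest terminal payoffs of player 0.

By perfect recall, all histories in a set $J\in\mathcal I_i$ contain the same earlier moves of player $i$. Let $C(I,a)$ collect the sets $J$ for which the last such move is $a$ at $I$. Let $C(\varnothing)$ collect those with no such move.

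### 2.2. Strategies and Nash Equilibrium

A strategy $\tau$ of player $i$ gives a distribution $\tau(I)=\tau(\cdot|I)$ on $A(I)$ for each $I\in\mathcal I_i$. The player's own reach probabilities are

$$\pi^\tau(J)=1\ \text{ for }J\in C(\varnothing),\qquad \pi^\tau(J)=\pi^\tau(I)\,\tau(a|I)\ \text{ for }J\in C(I,a). \tag{1}$$

Fix an opponent strategy $\sigma_{-i}$, and weight each terminal payoff by the probability of the chance and opponent moves leading to it. Let $g(I,a)$ be the total weighted payoff of the terminals at which player $i$'s last move was $a$ at $I$. Let $g(\varnothing)$ be the total for terminals at which player $i$ never moved. Then

$$u_i(\tau,\sigma_{-i})=g(\varnothing)+\sum_{I\in\mathcal I_i}\sum_{a\in A(I)}\pi^\tau(I)\,\tau(a|I)\,g(I,a). \tag{2}$$

A profile $\sigma$ is an **$\varepsilon$-Nash equilibrium** if neither player can gain more than $\varepsilon$ by deviating. Since the game is zero-sum, the two players' best gains add up to the **gap**

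$$\gamma(\sigma)=\sum_{i}\max_\tau u_i(\tau,\sigma_{-i}).$$

Both gains are nonnegative, so $\sigma$ is a $\gamma(\sigma)$-Nash equilibrium. As in Li et al. (2019), the **exploitability** of $\sigma$ is $\gamma(\sigma)/2$.

## 3. Method and Theory

We first recall the algorithm. We then prove the two lemmas, the regret bound and the convergence theorem.

### 3.1. The ICFR Algorithm

Initially $Q^0(I)=0\in\mathbb R^{A(I)}$ and $\sigma_i^1(I)$ is uniform. In iteration $t$, player $i$ faces some opponent strategy. Write $u_i^t(\tau)$ for the payoff of $\tau$ against it, and $g^t$ for the corresponding coefficients in (2). The player visits the sets $I\in\mathcal I_i$, children before parents, and computes

$$
\begin{aligned}
v^t(a|I)&=g^t(I,a)+\textstyle\sum_{J\in C(I,a)}s^t(J) &&\text{(action values)},\\
\hat s^t(I)&=\langle\sigma_i^t(I),v^t(I)\rangle &&\text{(dummy value)},\\
q^t(a|I)&=v^t(a|I)-\hat s^t(I) &&\text{(instant regret)},\\
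Q^t(I)&=[Q^{t-1}(I)+q^t(I)]^+ &&\text{(cumulative regret)},\\
\sigma_i^{t+1}(I)&=Q^t(I)/\|Q^t(I)\|_1 &&\text{(uniform if }Q^t(I)=0),\\
s^t(I)&=\langle\sigma_i^{t+1}(I),v^t(I)\rangle &&\text{(instant value)}.
\end{aligned}
$$

Here $[\cdot]^+$ is the coordinatewise positive part. The **improvement** at $I$ is

$$\Delta^t(I)=s^t(I)-\hat s^t(I)=\langle\sigma_i^{t+1}(I),q^t(I)\rangle .$$

The constants in $(*)$ are

$$L=\max_{t\le T,\,I,\,a}|q^t(a|I)|,\qquad K=\min_{t\le T,\,I}\Delta^t(I).$$

Li et al. leave $t$ unspecified in the definition of $K$. Minimizing over $t\le T$ is the choice most favorable to their claim.

Under **simultaneous updates**, player $i$ faces $\sigma_{-i}^t$, and the output is

$$\bar\sigma_i^T(a|I)=\frac{\sum_{t=1}^T\pi^{\sigma_i^t}(I)\,\sigma_i^t(a|I)}{\sum_{t=1}^T\pi^{\sigma_i^t}(I)} . \tag{3}$$

In averages of this kind, the choice at a set with zero denominator is arbitrary. Applying (1) from the top of the tree downward shows that each product $\pi^\tau(I)\tau(a|I)$ for $\tau=\bar\sigma_i^T$ is the mean of the same products for $\sigma_i^1,\dots,\sigma_i^T$. Payoffs are affine in these products by (2), so

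$$T\,\gamma(\bar\sigma^T)=\sum_i\max_\tau\sum_{t=1}^T u_i^t(\tau). \tag{4}$$

### 3.2. Convergence Analysis

The first lemma concerns a single information set, which we omit from the notation. Part (a) is the classical regret matching argument (Hart & Mas-Colell, 2000; Tammelin et al., 2015). Part (b) is a two-sided form of the improvement estimates cited in the introduction.

**Lemma 1.** *Let $N^t=\|Q^t\|_2$. Then*

*(a) $\sum_{t=1}^T q^t(a)\le N^T\le L\sqrt{|A|T}$ for every action $a$;*

*(b) $0\le (N^t-N^{t-1})/\sqrt{|A|}\le\Delta^t\le 2(N^t-N^{t-1})$ for every $t$.*

**Proof.** Write $Q,N$ for the quantities before step $t$, write $Q',N'$ for those after it, and let $q=q^t$. The vector $Q$ is a multiple of $\sigma_i^t$, so $\langle Q,q\rangle=0$. Hence
$$N'^2\le\|Q+q\|_2^2\le N^2+|A|L^2.$$
Also $q\le Q'-Q$ coordinatewise. Summing these two inequalities over $t$ gives (a).

For (b), since $Q\ge0$,

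$$N^2=\langle Q,Q+q\rangle\le\langle Q,Q'\rangle\le NN'. \tag{5}$$

Thus $N\le N'$. If $Q'=0$, then $Q=0$, the strategy stays uniform, and every term in (b) vanishes. Otherwise, the equality $\langle Q',Q+q\rangle=N'^2$ gives

$$\|Q'\|_1\,\Delta^t=\langle Q',q\rangle=N'^2-\langle Q,Q'\rangle .$$

By (5), this lies between $N'(N'-N)$ and $N'^2-N^2\le2N'(N'-N)$. Now use $N'\le\|Q'\|_1\le\sqrt{|A|}\,N'$. ∎

The second lemma is the performance-difference identity (Kakade & Langford, 2002), which also underlies the CFR regret decomposition (Zinkevich et al., 2007; Farina et al., 2019). For ICFR, its base point is the updated strategy.

**Lemma 2.** *For every strategy $\tau$ of player $i$,*

$$u_i^t(\tau)-u_i^t(\sigma_i^{t+1})=\sum_{I\in\mathcal I_i}\pi^\tau(I)\Big(\langle\tau(I),q^t(I)\rangle-\Delta^t(I)\Big).$$

**Proof.** Substitute $g^t(I,a)=v^t(a|I)-\sum_{J\in C(I,a)}s^t(J)$ into (2) and use (1):

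$$u_i^t(\tau)=g^t(\varnothing)+\sum_{J\in C(\varnothing)}s^t(J)+\sum_{I\in\mathcal I_i}\pi^\tau(I)\Big(\langle\tau(I),v^t(I)\rangle-s^t(I)\Big).$$

Only the last sum depends on $\tau$, and it vanishes at $\tau=\sigma_i^{t+1}$. Subtracting $\hat s^t(I)$ from both terms in its parentheses gives the claim. ∎

**Theorem 1.** *Against any sequence of opponent strategies, and for every strategy $\tau$, ICFR satisfies*

$$\sum_{t=1}^T\big(u_i^t(\tau)-u_i^t(\sigma_i^t)\big)\le 2|\mathcal I_i|L\sqrt{|A|T}.$$

**Proof.** Put $N_I=\|Q^T(I)\|_2$ and $S_I=\sum_{t=1}^T\Delta^t(I)$. Lemma 1(b) telescopes to $S_I\le2N_I$. Lemma 2 and Lemma 1(a) give

$$\sum_{t=1}^T\big(u_i^t(\tau)-u_i^t(\sigma_i^{t+1})\big)\le\sum_{I\in\mathcal I_i}\pi^\tau(I)\,(N_I-S_I). \tag{6}$$

Next apply Lemma 2 to the strategy $\sigma_i^t$. Since $\langle\sigma_i^t(I),q^t(I)\rangle=0$ and $\Delta^t(I)\ge0$,

$$\sum_{t=1}^T\big(u_i^t(\sigma_i^{t+1})-u_i^t(\sigma_i^t)\big)=\sum_{t=1}^T\sum_{I\in\mathcal I_i}\pi^{\sigma_i^t}(I)\,\Delta^t(I)\le\sum_{I\in\mathcal I_i}S_I. \tag{7}$$

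Add (6) and (7). Each set $I$ contributes
$$\pi^\tau(I)N_I+\big(1-\pi^\tau(I)\big)S_I\le2N_I\le2L\sqrt{|A|T}.\qquad ∎$$

**Theorem 2.** *In a two-player zero-sum game with perfect recall, for every $T\ge1$, the output of ICFR with simultaneous updates has exploitability at most $|\mathcal I|L\sqrt{|A|/T}$. In particular, it is a $2|\mathcal I|L\sqrt{|A|/T}$-Nash equilibrium.*

**Proof.** Add the bounds of Theorem 1 for the two players. The terms $u_0^t(\sigma_0^t)$ and $u_1^t(\sigma_1^t)$ cancel, so (4) gives $T\gamma(\bar\sigma^T)\le2|\mathcal I|L\sqrt{|A|T}$. ∎

This proof also locates the error behind $(*)$. The recursion of Li et al. measures regret against the instant values $s^t$, which belong to $\sigma_i^{t+1}$. It therefore concerns the left side of (6), where $-S_I\le-TK$ supplies the negative term. The equilibrium bound needs the regret of $\sigma_i^t$, and their argument omits the difference (7).

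## 4. ICFR Variants

### 4.1. Alternating Updates

Under **alternating updates**, player 0 faces $\sigma_1^t$ and then player 1 faces $\sigma_0^{t+1}$. As in Burch et al. (2019), the output averages the strategies that were faced: $\sigma_0^2,\dots,\sigma_0^{T+1}$ and $\sigma_1^1,\dots,\sigma_1^T$. Equation (4) therefore still holds.

Only half of (7) is now needed. The device is alternating regret (Cevher et al., 2023), used for matrix games in Nguyen et al. (2026, Eq. (9) and Lemma 5.4).

**Theorem 3.** *With alternating updates,*

$$\gamma(\bar\sigma^T)\le|\mathcal I|L\sqrt{|A|/T}-\frac{L\sqrt T-U}{2T}.$$

*In particular, $\bar\sigma^T$ is an $|\mathcal I|L\sqrt{|A|/T}$-Nash equilibrium whenever $L\sqrt T\ge U$.*

**Proof.** Let $w_i^t=\frac12\big(u_i^t(\sigma_i^t)+u_i^t(\sigma_i^{t+1})\big)$. Since $u_0^t(\sigma_0^{t+1})=-u_1^t(\sigma_1^t)$,

$$\sum_{t=1}^T(w_0^t+w_1^t)=\frac12\sum_{t=1}^T\big(u_0(\sigma^t)-u_0(\sigma^{t+1})\big)\le \frac U2. \tag{8}$$

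Adding half of (7) to (6) gives

$$\sum_{t=1}^T\big(u_i^t(\tau)-w_i^t\big)\le\sum_{I\in\mathcal I_i}\Big[\pi^\tau(I)\Big(N_I-\frac{S_I}2\Big)+\big(1-\pi^\tau(I)\big)\frac{S_I}2\Big].$$

Since $0\le S_I\le 2N_I$, each bracket is at most $N_I\le L\sqrt{|A|T}$. At least one set $I\in\mathcal I$ has no earlier move of its player, so $\pi^\tau(I)=1$ there. Lemma 1(b) gives $S_I\ge N_I/\sqrt{|A|}$, so that bracket is at most $L\sqrt{|A|T}-L\sqrt T/2$. Sum over both players and use (4) and (8). ∎

Since $L$ is nondecreasing in $T$, the condition $L\sqrt T\ge U$ holds for all large $T$ unless $L$ stays zero. In that case the strategies never move, the sum in (8) is zero, and the proof gives $\gamma(\bar\sigma^T)=0$.

### 4.2. Skipping Early Iterations

Li et al. also consider leaving the first $T_s<T$ iterations out of the average (3).

**Corollary 1.** *With simultaneous updates, this average has exploitability at most $|\mathcal I|L\sqrt{|A|T}/(T-T_s)$.*

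**Proof.** Summing over $T_s<t\le T$, we still have $\sum_t q^t(a|I)\le Q^T(a|I)-Q^{T_s}(a|I)\le N_I$ and $\sum_t\Delta^t(I)\le2N_I$. The proofs of Theorems 1 and 2 thus apply to these $T-T_s$ iterations. ∎

## 5. Counterexamples

### 5.1. The Printed Bound

**Proposition 1.** *Statement $(*)$ is false under either update order.*

**Proof.** Each player chooses $a_i\in\{-1,+1\}$ without seeing the other's choice, and $u_i=a_i-a_{1-i}$. Thus $|\mathcal I|=|A|=2$. Take $T=1$.

Whatever the opponent plays, each player has $q^1(a)=a$ and moves to the pure action $+1$. Hence $L=K=1$, and $(*)$ promises a Nash error of at most $2(\sqrt2-1)<1$. But player 1's average strategy is uniform, and deviating to $+1$ gains $1$. ∎

With simultaneous updates, the exploitability in this example is also $1$, so $-K$ cannot be restored in that sense either. Moreover, Lemma 1 gives $TK\le2L\sqrt{|A|T}$ in every game, so no positive value of $K$ is valid for all horizons.

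### 5.2. The Constant in the Regret Bound

The next example shows that omitting (7) also affects the leading term for large $T$.

**Proposition 2.** *The constant $2$ in Theorem 1 cannot be lowered, even if $T$ is required to be large.*

**Proof.** Fix integers $k\ge1$ and $r\ge3$. Player 1 secretly picks a corner $(c,d)$ of $[-k,k]\times[-2,2]$. By mixing, player 1 can realize any point of this rectangle in expectation.

Player 0 chooses *out*, which pays $c$, or *in*. After *in*, chance sends player 0 uniformly to one of $k$ information sets. Each has one action paying $0$ and $r$ actions paying $kd$. These lower sets all have value vector $(0,d,\dots,d)$ and evolve identically. We have $|\mathcal I_0|=k+1$ and $|A|=r+1$.

In iteration 1, take $c=d=-1$. Each lower set reaches $Q=(h,0,\dots,0)$ with $h=r/(r+1)$, and the root moves to *in*. From then on, set $c$ equal to the instant value of *in*, so that the root has zero instant regret and never moves.

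Choose $d$ in pairs of iterations. From a state $Q=(h,0,\dots,0)$, put $b=\min(1,h/r)$ and $\delta=rb^2/h\le b$.

1. Take $d=b$. Then $q=(0,b,\dots,b)$, the state becomes $(h,b,\dots,b)$, and $s=\Delta=\delta h/(h+rb)$.
2. Take $d=-(b+\delta)$. Then $\hat s=-\delta$ and $q=(\delta,-b,\dots,-b)$. The state becomes $(h+\delta,0,\dots,0)$, with $s=0$ and $\Delta=\delta$.

All these pairs $(c,d)$ lie in the rectangle, because $c=ks\in[0,k]$ and $|d|\le2$.

The number $h$ grows geometrically until $h\ge r$, and afterwards follows $h\mapsto h+r/h$. Thus $h\sim\sqrt{rT}$, and $L=1$ for large $T$. Each pair raises $h$ by $\delta$ and contributes $(2-o(1))\delta$ to $\sum_t\Delta^t$, so $\sum_t\Delta^t\sim2\sqrt{rT}$.

In every iteration $t\ge2$, *out* earns $ks^t$ while ICFR earns $k\hat s^t$. The regret against *out* is therefore asymptotic to $2k\sqrt{rT}$. Its ratio to $|\mathcal I_0|L\sqrt{|A|T}$ tends to
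$$\frac{2k}{k+1}\sqrt{\frac r{r+1}},$$
which approaches $2$ as $k$ and $r$ grow. ∎

## 6. Conclusion

The convergence of ICFR follows from a telescoping bound on local improvements and two applications of one identity. The printed bound $(*)$ is false. With $K$ removed, it holds for exploitability under simultaneous updates, and for the Nash error under alternating updates once $L\sqrt T\ge U$.

Our self-play counterexample has $T=1$, and the opponent in Proposition 2 does not run ICFR. We have therefore not decided whether $(*)$ also fails in self-play at large horizons. Nor have we decided whether the Nash error in self-play is at most $|\mathcal I|L\sqrt{|A|/T}$ for every $T$ and both update orders.
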